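\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\HPhi}{H_{\Phi}}
\newcommand{\IPhi}{I_{\Phi}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\defeq}{\triangleq}

\title{The Smallest $\Phi$-Ribbon: Hypercontractivity, Independent Coverings, and Non-Shannon Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
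\maketitle

\begin{abstract}
We prove that the hypercontractivity ribbon of finite random variables is contained in their $\Phi$-ribbon for every $\Phi$ in the subadditivity class ($1/\Phi''$ positive and concave). We also determine the members of this class on $[0,\infty)$ for which the two ribbons always coincide. The same proof carries strong data processing, entropy factorization and modified log-Sobolev inequalities on finite spaces to the whole class, with no loss in the constant.

We give two applications to independence structures. If $n$ variables are mutually independent given each one of $m\ge2$ mutually independent variables, then the largest coordinate sum guaranteed in all $\Phi$-ribbons lies between $0.88\,n^{1-1/m}$ and $2\,n^{1-1/m}$; for $n=2$ we find the guaranteed region exactly. Moreover, every balanced linear information inequality is equivalent to a ribbon point guaranteed by an explicit independence structure. This holds although the five-variable Zhang--Yeung inequality, translated term by term, fails for some $\Phi$ in the class.
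\end{abstract}

\section{Introduction}
For finite random variables $X^n=(X_1,\dots,X_n)$ and a convex function $\Phi$, the \emph{$\Phi$-ribbon} of Beigi and Gohari \cite{BG} is
\begin{equation}\label{eq:ribbon}
\fR_\Phi(X_1;\dots;X_n)\defeq\Big\{(\lambda_1,\dots,\lambda_n)\in[0,1]^n:\ \sum_{i=1}^n\lambda_i\HPhi(\E[f|X_i])\le\HPhi(f),\quad\forall f=f(X^n)\Big\},
\end{equation}
where $\HPhi(f)=\E[\Phi(f)]-\Phi(\E[f])$. One takes $\Phi$ from the class $\sF$ of functions with $1/\Phi''$ positive and concave. The choice $t\log t$ gives the hypercontractivity (HC) ribbon $\fR$ \cite{AG,Nair}. The choice $t^2$ gives the maximal correlation ribbon, which contains every other $\Phi$-ribbon \cite{BG}.

Wang and Gohari \cite{WG} study the points that an independence structure forces into these ribbons. They obtain a convex hull from a hypergraph of independent subcollections, and the point $(2/3,2/3)$ from the Zhang--Yeung inequality. In \cite{WG2,WG3} they show that the convex hull is optimal for the HC ribbon. Both regions turn out to lie in every $\Phi$-ribbon, because their proofs use only rules that $\Phi$-entropy shares with relative entropy.

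This leads to our question: \emph{does every point that a structure forces into the HC ribbon lie in all $\Phi$-ribbons, even when its proof has no $\Phi$-analogue?} The answer is yes, and it holds one distribution at a time. We show that
\[
\fR(X_1;\dots;X_n)=\bigcap_{\Phi\in\sF}\fR_\Phi(X_1;\dots;X_n)
\]
for all finite random variables. For $\Phi\in\sF$ with domain $[0,\infty)$, we show that $\fR_\Phi=\fR$ for all distributions if and only if $\sup_{t>0}\Phi''(t)/\Phi''(2t)=2$.

The inclusion $\fR\subseteq\fR_\Phi$ is immediate when $\Phi''$ is a positive mixture of the functions $1/(t+a)$, as it is for $t^p$ with $1<p<2$: one applies the HC inequality to $f+a$ and integrates. (See \cite{CRS} for a similar use of integral representations.) Such mixtures are real-analytic and do not exhaust $\sF$. Our proof instead splits the Legendre transform of $\Phi$, in a way that depends on $f$, using the localization idea from convex geometry \cite{KLS,FG,MM}.

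The splitting applies to other inequalities as well. Raginsky \cite{Rag} showed that, at a fixed input distribution, $t^2$ gives the smallest strong data processing inequality (SDPI) constant; we show that $t\log t$ gives the largest one in $\sF$. Adamczak, Polaczyk and Strzelecki \cite{APS} derived the $t^p$-Sobolev (Beckner) inequalities from the modified log-Sobolev inequality up to a universal factor; on finite spaces we obtain every $\Phi\in\sF$ with the same constant. We have not found these statements for the full class $\sF$ in the literature.

We then return to independence structures. Suppose $X_1,\dots,X_n$ are mutually independent given each one of $m\ge2$ mutually independent variables. The chain rule arguments of \cite{WG} cannot give a ribbon point with $\sum_i\lambda_i>m$. We show that the best sum valid for all $\Phi\in\sF$ has order $n^{1-1/m}$. For $n=2$ we find the exact region, which shows that $(2/3,2/3)$ is optimal for the HC ribbon.

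Lastly, we extend the link between non-Shannon inequalities and ribbons to an equivalence. One explicit structure turns every balanced information inequality on a given number of variables into a point of all $\Phi$-ribbons, and conversely. Hence the region guaranteed by finitely many unconditional independence statements about groups of variables need not be a polytope. The information inequalities themselves do not pass to $\Phi$-entropy, as we show by an example. All our results concern scalar $\Phi$-entropy; we make no claim about the matrix ribbons of \cite{WG,WG3}.

\section{Preliminaries}
All random variables take finitely many values, and symbols of probability zero are discarded. Logarithms are natural, $[n]\defeq\{1,\dots,n\}$, and $X_A\defeq(X_i)_{i\in A}$.

\subsection{$\Phi$-entropy and ribbons}
\begin{definition}[see \cite{LO,Chafai,BG}]
The class $\sF$ consists of the functions $\Phi$ that are continuous on an interval $\cD\subseteq\R$ and smooth in its interior, with $\Phi''>0$ and $1/\Phi''$ concave there.
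\end{definition}

In \eqref{eq:ribbon}, $f$ ranges over all functions with values in $\cD$. The paper \cite{WG} uses the variant with $f\ge0$ and $\E[f]=1$, which it writes in terms of the $\Phi$-mutual information $\IPhi$. That variant contains $\fR_\Phi$, so our inner bounds apply to it too.

We write $\Ent$ for $\HPhi$ when $\Phi(t)=t\log t$, and put $\HPhi(f|Y)\defeq\HPhi(f)-\HPhi(\E[f|Y])$. The SDPI constant $\eta_\Phi(X;Y)$ is the least $c\ge0$ such that $\HPhi(\E[f|Y])\le c\HPhi(f)$ for all $f=f(X)$. For $t\log t$ it is denoted by $s^*(X;Y)$. We use two known facts.

\begin{proposition}\label{prop:known}
\begin{enumerate}[\rm (i)]
\item {\rm\cite[Theorem 14]{BG}} The HC ribbon $\fR$, defined by $\sum_i\lambda_iI(U;X_i)\le I(U;X^n)$ for all $U$, is the set of $\lambda\in[0,1]^n$ such that
\begin{equation}\label{eq:KL}
\sum_i\lambda_iD(q_{X_i}\|p_{X_i})\le D(q_{X^n}\|p_{X^n}),\qquad\forall q\ll p .
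\end{equation}
Since $\Ent$ is homogeneous, $\fR=\fR_{t\log t}$.
\item {\rm\cite[Theorem 1]{WG3}} For $\Phi\in\sF$ with domain $[0,\infty)$, $\eta_\Phi(X;Y)$ is the infimum of $(1-\lambda_1)/\lambda_2$ over $(\lambda_1,\lambda_2)\in\fR_\Phi(X;Y)$ with $\lambda_2>0$.
\end{enumerate}
\end{proposition}

\subsection{Independence structures}
An \emph{independence structure} is a finite list of independence or conditional independence statements about $X^n$ and possibly further random variables.

\begin{definition}
A structure \emph{guarantees} the point $\lambda$ if $\lambda\in\fR_\Phi(X_1;\dots;X_n)$ for every $\Phi\in\sF$ and every distribution $p$ that obeys the structure.
\end{definition}

When checking \eqref{eq:KL}, we extend $q$ to the further variables using their conditional law given $X^n$ under $p$. We write $d(W)\defeq D(q_W\|p_W)$ and $\bar d\defeq d(X^n)$. The extension does not change the total divergence, so $d(W)\le\bar d$ for every tuple $W$ of the variables. If $W_1,\dots,W_k$ are mutually independent given $T$ under $p$, then
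\begin{equation}\label{eq:super}
\sum_{i=1}^k\big(d(W_iT)-d(T)\big)\le d(W_1\cdots W_kT)-d(T).
\end{equation}
Indeed, the difference of the two sides is $\sum_iH_q(W_i|T)-H_q(W_1\cdots W_k|T)\ge0$. Here $T$ may be constant.

\section{From hypercontractivity to every $\Phi$-ribbon}

\subsection{Splitting a $\Phi$-entropy}
Let $(w_j)$ be real numbers indexed by a finite interval of integers, with $w_j<0$ for $j<0$ and $w_j>0$ for $j\ge0$. Call a nonnegative sequence $(r_j)$ on this interval \emph{centered} if $\sum_jw_jr_j=0$. Call it \emph{log-concave} if its support is an interval and $r_j^2\ge r_{j-1}r_{j+1}$. The next lemma is a form of discrete localization \cite{FG,MM}; we include a direct proof.

\begin{lemma}\label{lem:peel}
Every centered log-concave sequence is a finite sum of centered sequences of the form $\gamma\theta^j\mathbf 1\{a\le j\le b\}$, where $\gamma,\theta>0$ and $a<0\le b$.
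\end{lemma}
\begin{proof}
We use induction on the size of the support; the zero sequence is the empty sum. Let $\{a,\dots,b\}$ be the support of $r$. Since $r$ is centered, $a<0\le b$. The sum $\sum_{j=a}^bw_j\theta^j$ is negative for small $\theta>0$ and positive for large $\theta$, so it vanishes at some $\theta>0$.

Put $t_j=r_j\theta^{-j}$ and $\gamma=\min_{a\le j\le b}t_j$, and subtract $\gamma\theta^j\mathbf 1\{a\le j\le b\}$ from $r$. The remainder equals $(t_j-\gamma)\theta^j$ on $\{a,\dots,b\}$. It is nonnegative and centered, and its support is strictly smaller. This support is an interval, since the log-concave sequence $t$ is unimodal. For $a<j<b$, the Cauchy--Schwarz inequality gives
\[
t_j\ge\sqrt{t_{j-1}t_{j+1}}\ge\gamma+\sqrt{(t_{j-1}-\gamma)(t_{j+1}-\gamma)} .
\]
So the remainder is log-concave, and the induction hypothesis applies to it.
\end{proof}

We now replace one $\Phi$-entropy by a sum of ordinary entropies. The functions $g_l$ below do not depend on $Y$.

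\begin{theorem}\label{thm:split}
Suppose $\Phi\in\sF$. Let $f=f(X)$ take values in the interior of $\cD$, and let $\epsilon>0$. There are finitely many positive functions $g_l=g_l(X)$ such that
\begin{enumerate}[\rm (a)]
\item $\sum_l\Ent(g_l)\le\HPhi(f)+\epsilon$;
\item $\sum_l\Ent(\E[g_l|Y])\ge\HPhi(\E[f|Y])-\epsilon$ for every channel $p_{Y|X}$;
\item for all symbols $x,x'$, writing $\nabla h\defeq h(x)-h(x')$,
\[
\sum_l\nabla g_l\,\nabla\log g_l\le\nabla f\,\nabla\Phi'(f)+\epsilon .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $f$ is not constant. After translating the domain and subtracting an affine function from $\Phi$, we may also assume $\E[f]=0$ and $\Phi(0)=\Phi'(0)=0$.

\emph{Step 1: the Legendre transform.} Let $u=\Phi^*$, considered on the open interval $\Omega=\Phi'(\operatorname{int}\cD)$. Then $u(0)=u'(0)=0$, $u'$ is the inverse of $\Phi'$, and
\begin{equation}\label{eq:fenchel}
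\Phi(t)=t\,\Phi'(t)-u(\Phi'(t)).
\end{equation}
With $\psi=1/\Phi''$ we have $u''=\psi(u')$, so $(\log u'')'=\psi'(u')$. This is nonincreasing because $\psi$ is concave. Thus $u''$ is log-concave. Put $Z=\Phi'(f)$. Then $u'(Z)=f$, and $Z$ takes both signs.

\emph{Step 2: discretization.} For small $\delta>0$, round $Z$ away from zero to a multiple $Z_\delta$ of $\delta$. The intervals $K_\delta=[\min Z_\delta,\max Z_\delta]$ lie in a fixed compact subset of $\Omega$. Divide $K_\delta$ into cells $C_j=[j\delta,(j+1)\delta]$, and set
\[
w_j=\Pr(Z_\delta>j\delta)\quad(j\ge0),\qquad w_j=-\Pr(Z_\delta\le j\delta)\quad(j<0).
\]
These weights have the signs required in Lemma \ref{lem:peel}. For every integrable $h$,
\begin{equation}\label{eq:cells}
\E\Big[\int_0^{Z_\delta}h(z)\,dz\Big]=\sum_jw_j\int_{C_j}h(z)\,dz .
\end{equation}
For each $\tau\in\R$, as $\delta\to0$,
\[
\sum_jw_j\,\delta\,u''(j\delta)e^{\tau j\delta}\longrightarrow\E\Big[\int_0^Zu''(z)e^{\tau z}\,dz\Big].
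\]
The limit is strictly increasing in $\tau$, and it equals $\E[f]=0$ at $\tau=0$. By the intermediate value theorem, the left side vanishes at some $\tau_\delta$ with $\tau_\delta\to0$. The sequence $r_j=\delta u''(j\delta)e^{\tau_\delta j\delta}$ is therefore centered, and it is log-concave by Step 1.

\emph{Step 3: splitting.} Apply Lemma \ref{lem:peel} to $r$. Its $l$-th piece, with ratio $\theta_l$, is the sequence of cell integrals of a function $c_le^{s_lz}\mathbf 1_{I_l}(z)$. Here $c_l>0$, $s_l=(\log\theta_l)/\delta$, and $I_l$ is a union of consecutive cells with $0$ in its interior. Define convex functions $u_l$ on $\R$ and functions $f_l$ of $X$ by
\[
u_l(0)=0,\qquad u_l'(z)=\int_0^zc_le^{s_ly}\mathbf 1_{I_l}(y)\,dy,\qquad f_l=u_l'(Z_\delta).
\]
Each piece is centered, so \eqref{eq:cells} gives $\E[f_l]=0$.

Let $v=\sum_lu_l$. The function $v'$ is nondecreasing, vanishes at $0$, and increases by $r_j$ across $C_j$. Comparing with Riemann sums of $u''$, we obtain
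\begin{equation}\label{eq:approx}
\sup_{K_\delta}|v'-u'|=o(1),\qquad\sup_{K_\delta}|v-u|=o(1),\qquad\sum_lf_l=v'(Z_\delta)=f+o(1)
\end{equation}
as $\delta\to0$.

The equality case of the Fenchel--Young inequality, together with \eqref{eq:fenchel} and \eqref{eq:approx}, gives
\begin{equation}\label{eq:a}
\sum_lu_l^*(f_l)=Z_\delta\,v'(Z_\delta)-v(Z_\delta)=\Phi(f)+o(1).
\end{equation}
For any $Y$, the variable $W=\Phi'(\E[f|Y])$ takes values in $K_\delta$. The Fenchel--Young inequality gives
\begin{equation}\label{eq:b}
\sum_lu_l^*(\E[f_l|Y])\ge W\,\E[v'(Z_\delta)|Y]-v(W)=\Phi(\E[f|Y])+o(1),
\end{equation}
with an error that is uniform in $Y$. Finally, let $Z_l$ be the point of $I_l$ nearest to $Z_\delta$. Both $f_l$ and $Z_l$ are nondecreasing functions of $Z_\delta$, and the second is $1$-Lipschitz. Hence
\begin{equation}\label{eq:c}
\sum_l\nabla f_l\,\nabla Z_l\le\sum_l\nabla f_l\,\nabla Z_\delta=\nabla f\,\nabla\Phi'(f)+o(1).
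\end{equation}
Fix $\delta$ so that the errors in \eqref{eq:a}--\eqref{eq:c} are less than $\epsilon/2$.

\emph{Step 4: each piece is an entropy.} Suppose $s_l\ne0$. On $I_l$ we have $u_l'(z)=(c_l/s_l)(e^{s_lz}-1)$. Inverting and integrating, for $\xi$ in the interval $u_l'(I_l)=u_l'(\R)$ we get
\[
u_l^*(\xi)=\frac{c_l}{s_l^2}\big((1+t)\log(1+t)-t\big),\qquad t=\frac{s_l\xi}{c_l}.
\]
Define $g_l=c_l/s_l^2+f_l/s_l=(c_l/s_l^2)e^{s_lZ_l}>0$. Since $\E[f_l]=0$,
\begin{equation}\label{eq:ent}
\Ent(\E[g_l|Y])=\E\big[u_l^*(\E[f_l|Y])\big],\qquad\nabla g_l\,\nabla\log g_l=\nabla f_l\,\nabla Z_l
\end{equation}
for every $Y$, including $Y=X$.

If $s_l=0$, then $f_l=c_lZ_l$ and $u_l^*(\xi)=\xi^2/(2c_l)$ on $u_l'(\R)$. In this case take $g_l=c_l/s^2+f_l/s$ with small $s>0$. By Taylor expansion, \eqref{eq:ent} holds up to errors that tend to zero with $s$, uniformly in $Y$. Choose $s$ so that their total is less than $\epsilon/2$.

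Taking expectations in \eqref{eq:a} and \eqref{eq:b} now gives (a) and (b), and \eqref{eq:c} gives (c).
\end{proof}

\subsection{The smallest ribbon}

\begin{theorem}\label{thm:main}
Suppose $\Phi\in\sF$. The following hold for all finite random variables.
\begin{enumerate}[\rm (i)]
\item {\rm(Ribbons)} $\fR(X_1;\dots;X_n)\subseteq\fR_\Phi(X_1;\dots;X_n)$.
\item {\rm(SDPI constants)} $\eta_\Phi(X;Y)\le s^*(X;Y)$.
\item {\rm(Factorization)} Let $\alpha_i\ge0$. If $\Ent(g)\le\sum_i\alpha_i\Ent(g|Y_i)$ for all positive $g=g(X)$, then $\HPhi(f)\le\sum_i\alpha_i\HPhi(f|Y_i)$ for all $f=f(X)$ with values in $\cD$.
\item {\rm(Sobolev inequalities)} Let $c(x,x')\ge0$ and $\mathcal E(g,h)\defeq\sum_{x,x'}c(x,x')(g(x)-g(x'))(h(x)-h(x'))$. If $\Ent(g)\le\mathcal E(g,\log g)$ for all positive $g$, then $\HPhi(f)\le\mathcal E(f,\Phi'(f))$ for all $f$ with values in the interior of $\cD$.
\end{enumerate}
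\end{theorem}
\begin{proof}
By continuity it suffices to treat $f$ with values in the interior of $\cD$. For (i), let $\lambda\in\fR$ and apply Theorem \ref{thm:split} with $X=X^n$. Then
\[
\sum_i\lambda_i\HPhi(\E[f|X_i])\le\sum_l\sum_i\lambda_i\Ent(\E[g_l|X_i])+n\epsilon\le\sum_l\Ent(g_l)+n\epsilon\le\HPhi(f)+(n+1)\epsilon .
\]
Let $\epsilon\to0$. Part (ii) follows in the same way.

For (iii) and (iv), part (b) with $Y=X$ gives $\HPhi(f)\le\sum_l\Ent(g_l)+\epsilon$. Apply the hypothesis to each $g_l$. For (iii), parts (a) and (b) give $\sum_l\Ent(g_l|Y_i)\le\HPhi(f|Y_i)+2\epsilon$. For (iv), use (c). In both cases let $\epsilon\to0$.
\end{proof}

\begin{corollary}\label{cor:guar}
A structure guarantees $\lambda$ if and only if \eqref{eq:KL} holds for every distribution $p$ that obeys it.
\end{corollary}

\begin{remark}
Concavity of $1/\Phi''$ is necessary in (i). For independent pairs, $(1,1)\in\fR_\Phi$ says that $f\mapsto\HPhi(f)$ is convex, which is one of the equivalent descriptions of $\sF$ \cite[Definition 6]{BG}. Also, (ii) and the lower bound of \cite{Rag} show that $\eta_\Phi$ is the same for all $\Phi\in\sF$ exactly when $s^*$ equals the squared maximal correlation. This recovers the computation of $\eta_\Phi$ for the doubly symmetric binary source in \cite{BG}.
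\end{remark}

We can also decide when the inclusion is always an equality. This statement is about the ribbon \eqref{eq:ribbon}, in which $\E[f]$ is not fixed.

\begin{theorem}\label{thm:equal}
Suppose $\Phi\in\sF$ has domain $[0,\infty)$. Then $\fR_\Phi=\fR$ for all finite random variables if and only if
\[
\sup_{t>0}\frac{\Phi''(t)}{\Phi''(2t)}=2 .
\]
Otherwise the ribbons already differ for some pair $(X,Y)$.
\end{theorem}
The proof is given in Appendix \ref{app:equal}. For example, $t\log t+t^2$ always gives the HC ribbon, while $t^p$ with $1<p\le2$ does not.

\section{Ribbons under independent perfect coverings}
Extending the terminology of Zhang and Yang \cite{ZYang}, we call $T_1,\dots,T_m$ \emph{independent perfect coverings} of $X^n$ if they are mutually independent and, for each $j$, the variables $X_1,\dots,X_n$ are mutually independent given $T_j$. Let $\fG_{n,m}$ be the set of points guaranteed by this structure. Wang and Gohari \cite{WG} prove that $(2/3,2/3)\in\fG_{2,2}$. For $n=2$ and general $m$, the HC point $(\frac m{m+1},\frac m{m+1})$ follows from the inequality of \cite{ZYang}.

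\begin{theorem}\label{thm:cover}
Let $m\ge2$ and $\beta_n\defeq\prod_{k=1}^{n-1}\frac{mk}{mk+1}$.
\begin{enumerate}[\rm (i)]
\item $(\beta_n,\dots,\beta_n)\in\fG_{n,m}$, and $n\beta_n\ge0.88\,n^{1-1/m}$.
\item Every $\lambda\in\fG_{n,m}$ satisfies $\sum_i\lambda_i\le2\,n^{1-1/m}$.
\item $\fG_{2,m}=\{\lambda\in[0,1]^2:\ m\lambda_1+\lambda_2\le m,\ \lambda_1+m\lambda_2\le m\}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
By Corollary \ref{cor:guar}, it suffices to prove $\beta_n\sum_id(X_i)\le\bar d$. We use induction on $n$; the case $n=1$ is trivial.

By \eqref{eq:super}, $\sum_jd(T_j)\le\bar d$. So one of the coverings, call it $T$, has $t\defeq d(T)\le\bar d/m$. Put $y_i=d(X_iT)-t$. Using \eqref{eq:super} again, $\sum_iy_i\le\bar d-t$.

Fix $i$ and consider the distribution $q_T\prod_{k\ne i}q_{X_k|T}$. Its $X_k$-marginals are those of $q$. Its divergence from the corresponding marginal $p_T\prod_{k\ne i}p_{X_k|T}$ of $p$ is $t+\sum_{k\ne i}y_k$. The variables $T_1,\dots,T_m$ also cover $(X_k)_{k\ne i}$, so the induction hypothesis and data processing give
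\[
\beta_{n-1}\sum_{k\ne i}d(X_k)\le t+\sum_{k\ne i}y_k .
\]
Summing over $i$,
\[
(n-1)\beta_{n-1}\sum_kd(X_k)\le nt+(n-1)(\bar d-t)\le\Big(n-1+\frac1m\Big)\bar d,
\]
which is the claim for $n$. Finally, log-convexity of $\Gamma$ gives $\Gamma(n+1/m)\le n^{1/m}\Gamma(n)$. Hence
\[
\beta_n=\frac{\Gamma(1+1/m)\,\Gamma(n)}{\Gamma(n+1/m)}\ge\Gamma(1+1/m)\,n^{-1/m}\ge0.88\,n^{-1/m}.\qedhere
\]
\end{proof}

Parts (ii) and (iii) are proved in Appendix \ref{app:cover}, using binary $X_i$ and $\Phi(t)=t\log t$. An individual $\Phi$ may have a larger region. For $n\ge3$ we do not know the exact value of the largest guaranteed sum.

\begin{remark}
The proof replaces $q$ by a conditionally independent distribution, as in the proofs of non-Shannon inequalities \cite{ZY,MMRV}, and uses the additivity of relative entropy. The direct $\Phi$-arguments of \cite{WG} fix $U$ and use three properties of $r(A)=\IPhi(U;A)$: monotonicity, $r(X^nT^m)=r(X^n)$, and the analogue of \eqref{eq:super} for the assumed independences. For $n\ge2$ these properties are also satisfied by the following set function. Put $r(\emptyset)=0$, put $r(A)=1$ if $A$ contains every $X_i$, and otherwise put $r(A)=\max\{1,k\}/m$, where $k$ is the number of $T_j$ in $A$. Since $r(X_i)=1/m$, those properties alone give only points with $\sum_i\lambda_i\le m$.
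\end{remark}

\begin{remark}
Suppose the $X_i$ are only $k$-wise independent given each $T_j$. Applying (i) to every $k$-subset and taking convex combinations shows that $\{\lambda\in[0,\beta_k]^n:\sum_i\lambda_i\le k\beta_k\}$ is guaranteed. For $m=2$ the sums $k\beta_k$ are $4/3,\ 8/5,\ 64/35,\dots$ for $k=2,3,4,\dots$. The first is the value in \cite[Theorem 4]{WG}. The range $[0,1]^n$ stated there should be read as $[0,2/3]^n$, which is what its proof gives; by (iii), the point $(1,1/3)$ is not guaranteed.
\end{remark}

\section{Ribbons and non-Shannon inequalities}

\subsection{Every balanced inequality is a ribbon point}
Let $A$ range over the nonempty subsets of $[N]$. A linear inequality
\begin{equation}\label{eq:info}
\sum_A\alpha_AH(V_A)\le\sum_A\gamma_AH(V_A),\qquad\alpha_A,\gamma_A\ge0,
\end{equation}
is \emph{balanced} if $\sum_{A\ni a}\alpha_A=\sum_{A\ni a}\gamma_A$ for each $a\in[N]$. It is \emph{valid} if it holds for all finite random variables $V_1,\dots,V_N$. Chan \cite{Chan} showed that every valid inequality is the sum of a valid balanced one and nonnegative multiples of the inequalities $H(V_a|V_{[N]\setminus\{a\}})\ge0$. A nonzero balanced inequality can be scaled so that $\sum_A\alpha_A=1$, and then all its coefficients lie in $[0,1]$.

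Consider the following structure, which we denote by $\Sigma_N$:
\[
T_1,\dots,T_N\text{ are mutually independent},\qquad Z_A\text{ is independent of }T_A\text{ for each }A .
\]
Here $T_A=(T_a)_{a\in A}$, while each $Z_A$ is a separate random variable. We study the ribbon of the $2(2^N-1)$ variables $(Z_A)_A$ and $(T_A)_A$. The role of $Z_A$ is to move a term to the other side of the inequality, much as in the normal form for information inequalities used in \cite{AKNS}.

\begin{theorem}\label{thm:univ}
Suppose \eqref{eq:info} is balanced and $\sum_A\alpha_A=1$. Then it is valid if and only if $\Sigma_N$ guarantees the point with coordinate $\alpha_A$ at $Z_A$ and $\gamma_A$ at $T_A$.
\end{theorem}
\begin{proof}
Suppose \eqref{eq:info} is valid. Since the $T_a$ are independent under $p$,
\[
d(T_A)=-H_q(T_A)-\sum_{a\in A}\E_q[\log p(T_a)] .
\]
By balance, \eqref{eq:info} applied under $q$ gives $\sum_A\gamma_Ad(T_A)\le\sum_A\alpha_Ad(T_A)$. By \eqref{eq:super}, $d(Z_A)+d(T_A)\le\bar d$. Therefore
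\[
\sum_A\alpha_Ad(Z_A)+\sum_A\gamma_Ad(T_A)\le\sum_A\alpha_A\,\bar d=\bar d,
\]
and Corollary \ref{cor:guar} applies.

For the converse we use type classes, as in \cite{CY}. By continuity, it suffices to prove \eqref{eq:info} when $p_{V^N}$ is rational. Let $M$ be a multiple of its denominators, let $\mathcal V_a$ be the alphabet of $V_a$, and let the $T_a$ be independent and uniform on $\mathcal V_a^M$. Let $E_A$ be the event that $T_A$ has joint type $p_{V_A}$. Write $E=E_{[N]}\subseteq E_A$ and $\pi_A=\Pr(E)/\Pr(E_A)$. By symmetry under permutations of the $M$ positions,
\[
\Pr(E|T_A)=\pi_A\mathbf 1_{E_A}.
\]
Define $Z_A=\mathbf 1_E$ on $E_A$, and let $Z_A$ be a fresh Bernoulli$(\pi_A)$ bit outside $E_A$. Then $\Pr(Z_A=1|T_A)=\pi_A$, so $\Sigma_N$ holds.

Take $q=p(\,\cdot\,|E)$. Then $\bar d=-\log\Pr(E)$, $d(T_A)=-\log\Pr(E_A)$, and $d(Z_A)=-\log\pi_A=\bar d-d(T_A)$. So \eqref{eq:KL} becomes $\sum_A\gamma_Ad(T_A)\le\sum_A\alpha_Ad(T_A)$. As $M\to\infty$,
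\[
\frac1M\,d(T_A)\longrightarrow\sum_{a\in A}\log|\mathcal V_a|-H(V_A).
\]
The alphabet terms cancel by balance, and \eqref{eq:info} follows.
\end{proof}

For hypergraph structures the guaranteed region is a polytope \cite{WG,WG2}. This does not extend to $\Sigma_N$.

\begin{corollary}
The region guaranteed by $\Sigma_4$ is not a polytope.
\end{corollary}
\begin{proof}
Otherwise its section by the balance equations and $\sum_A\alpha_A=1$ would be a polytope. By Theorem \ref{thm:univ}, the image of this section under $(\alpha,\gamma)\mapsto\gamma-\alpha$ generates the cone of valid balanced inequalities. With Chan's theorem, the cone of all valid linear inequalities on four variables would be finitely generated. Mat\'u\v s \cite{Matus} proved that it is not.
\end{proof}

\subsection{Failure of the term-by-term translation}
One might try to prove the forward direction of Theorem \ref{thm:univ} for general $\Phi$ by replacing each $d(T_A)$ with $\HPhi(\E[f|T_A])$. We show that this fails.

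Let $f\ge0$ be a function of mutually independent variables with law $p$, and let $\E[f]=1$. For disjoint groups $A,B,C$ of these variables, put
\[
r(A)=\HPhi(\E[f|A]),\qquad\Delta(A;B|C)=r(ABC)+r(C)-r(AC)-r(BC).
\]
For $\Phi(t)=t\log t$, $\Delta(A;B|C)$ is the conditional mutual information under $q=fp$. For every $\Phi\in\sF$ it is nonnegative \cite[Lemma 7]{BG}, so the balanced Shannon-type inequalities survive the translation. The five-variable Zhang--Yeung inequality \cite{MMRV}, which is the source of the point $(2/3,2/3)$, translates to
\begin{equation}\label{eq:MMRV}
\Delta(X;Y)\le\Delta(X;Y|S)+\Delta(X;Y|T)+\Delta(S;T)+\Delta(X;Y|J)+\Delta(X;J|Y)+\Delta(Y;J|X).
\end{equation}
This differs from the max-$\Phi$-mutual information inequality proved in \cite{WG}.

\begin{proposition}
Inequality \eqref{eq:MMRV} fails for some $\Phi\in\sF$ with domain $[0,\infty)$ and some positive function $f$ of five independent uniform signs with $\E[f]=1$.
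\end{proposition}
\begin{proof}
For small $\alpha>0$, let
\[
f=1+\alpha\big(X+Y+J+(X-Y)(S+T)\big).
\]
Since $\E[f|ST]=1$, we have $\Delta(S;T)=0$. For each value of $S$, the function $\E[f|XYS]$ depends on only one of $X,Y$. Hence $\Delta(X;Y|S)=0$, and likewise $\Delta(X;Y|T)=0$. For a $k$-subset $A$ of $\{X,Y,J\}$, we have $\E[f|A]=1+\alpha R_k$, where $R_k$ is a sum of $k$ independent signs. Writing $r_k=r(A)$, inequality \eqref{eq:MMRV} reads
\[
3r_3-7r_2+5r_1\ge0 .
\]
First take $\Phi''(t)=\max\{1,1/t\}$ with $\Phi(1)=\Phi'(1)=0$. Then $\Phi(1+x)=x^2/2+\max\{-x,0\}^3/6+O(x^4)$, so by symmetry
\[
r_k=\frac{k\alpha^2}2+\frac{\alpha^3}{12}\,\E|R_k|^3+O(\alpha^4).
\]
The moments $\E|R_k|^3$ are $1,\ 4,\ 15/2$ for $k=1,2,3$. Thus $3r_3-7r_2+5r_1=-\alpha^3/24+O(\alpha^4)$. Fix $\alpha$ so that this is negative.

To obtain a smooth example, take $\Phi_\nu''(t)=(1+t^{-\nu})^{1/\nu}$. The derivative of $1/\Phi_\nu''$ is $(1+t^\nu)^{-1-1/\nu}$, which is decreasing, so $\Phi_\nu\in\sF$. As $\nu\to\infty$, $\Phi_\nu''\to\Phi''$ locally uniformly on $(0,\infty)$. The violation therefore persists for large $\nu$.
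\end{proof}

A positive mixture of the functions $(t+a)\log(t+a)$, $a\ge0$, does satisfy \eqref{eq:MMRV}, and so does any limit of such mixtures. The example thus also shows that the mixture argument of the introduction cannot prove Theorem \ref{thm:main}, even after taking limits.

\appendix

\section{Proof of Theorem \ref{thm:equal}}\label{app:equal}
The function $\psi=1/\Phi''$ is positive and concave on $(0,\infty)$. Hence $\psi$ is nondecreasing and $\psi(t)/t$ is nonincreasing. So $\kappa\defeq\sup_t\psi(2t)/\psi(t)$ lies in $[1,2]$.

Suppose $\kappa=2$. Choose $t_k$ with $\psi(2t_k)/\psi(t_k)\to2$, and put $\psi_k(x)=\psi(t_kx)/\psi(t_k)$. By concavity,
\[
x\le\psi_k(x)\le1+(\psi_k(2)-1)(x-1),\qquad0<x\le1,
\]
so $\psi_k(x)\to x$ uniformly on $(0,1]$. The function $x\mapsto\psi(t_k)t_k^{-2}\Phi(t_kx)$ has second derivative $1/\psi_k$. Therefore
\[
\psi(t_k)\,t_k^{-2}\,\HPhi(t_kg)\longrightarrow\Ent(g)
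\]
for every $g$ with values in $(0,1]$, and the same holds for its conditional expectations. Every $\lambda\in\fR_\Phi$ thus satisfies the ribbon inequality for $\Ent$ and such $g$. By homogeneity and continuity it does so for all $g\ge0$. Hence $\fR_\Phi\subseteq\fR$, and Theorem \ref{thm:main} gives equality.

Suppose $\kappa<2$. Let $X$ be uniform on $[M]$. Let $Y$ equal $X$ with probability $1/2$ and be an independent uniform symbol otherwise. For positive $f=f(X)$ with mean $\mu$, we have $\E[f|Y]-\mu=(f(Y)-\mu)/2$. Put
\[
B(x)=\Phi(\mu+x)-\Phi(\mu)-\Phi'(\mu)x=x^2\int_0^1(1-s)\,\Phi''(\mu+sx)\,ds .
\]
For $x\ge0$ we have $\Phi''(\mu+sx/2)\le\kappa\Phi''(2\mu+sx)\le\kappa\Phi''(\mu+sx)$. For $-\mu<x<0$ we have $\Phi''(\mu+sx/2)\le\Phi''(\mu+sx)$. In both cases $B(x/2)\le\frac\kappa4B(x)$. Since $Y$ is uniform, it follows that $\eta_\Phi(X;Y)\le\kappa/4<1/2$ for every $M$.

On the other hand, $g=M\mathbf 1\{X=1\}$ has $\Ent(g)=\log M$ and $\Ent(\E[g|Y])=\frac12\log M+O(1)$. So $s^*(X;Y)>\kappa/4$ for large $M$. By Proposition \ref{prop:known}(ii), $\fR_\Phi(X;Y)\ne\fR(X;Y)$. \qed

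\section{Proof of Theorem \ref{thm:cover}, parts (ii) and (iii)}\label{app:cover}
We build distributions whose probabilities have the order of prescribed powers of a small number $\delta$. The following lemma gives a condition on the exponents under which all the independence statements can be made to hold exactly.

\begin{lemma}\label{lem:lift}
For $\sigma\in[K]$ and $i\in[n]$, let $t_\sigma\ge0$ and $y_{\sigma i}>0$, with $t_1=0$. For $S\subseteq[n]$ put
\[
y_\sigma(S)=\sum_{i\in S}y_{\sigma i},\qquad\ell_\sigma(S)=t_\sigma+y_\sigma(S),\qquad R(S)=\min_\sigma\ell_\sigma(S).
\]
Suppose that for every nonempty $S$, each $\sigma$ has a \emph{partner} $\sigma'\in[K]$, which may depend on $S$, such that
\begin{equation}\label{eq:partner}
(m-1)\,t_{\sigma'}<y_\sigma(S),\qquad\text{and either }\sigma'=\sigma\text{ or }\ell_{\sigma'}(S)<\ell_\sigma(S).
\end{equation}
Then every $\lambda\in\fG_{n,m}$ satisfies $\sum_i\lambda_iR(\{i\})\le R([n])$.
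\end{lemma}
\begin{proof}
The $X_i$ will be bits, and we identify $X^n$ with the set $S$ of its ones. Let $P$ be the distribution on $[K]$ proportional to $\delta^{t_\sigma}$, and put
\[
\nu_S(\sigma)=P(\sigma)\prod_{i\in S}\delta^{y_{\sigma i}}\prod_{i\notin S}(1-\delta^{y_{\sigma i}})=\Theta(\delta^{\ell_\sigma(S)})\qquad(\delta\to0).
\]
We construct a joint law under which $T^m\sim P^{\otimes m}$ and $\Pr(T_j=\sigma,X^n=S)=\nu_S(\sigma)$ for every $j$. The $T_j$ are then independent perfect coverings of $X^n$.

Fix $S\ne\emptyset$. Going through the symbols in order of decreasing $\ell_\sigma(S)$, define
\[
b(\sigma)=\nu_S(\sigma)-(m-1)\sum_{\tau\ne\sigma:\ \tau'=\sigma}b(\tau).
\]
Every $\tau$ in the sum has $\ell_\tau(S)>\ell_\sigma(S)$. So the recursion is well defined, and $b(\sigma)=(1-o(1))\nu_S(\sigma)$ is positive for small $\delta$.

Define a measure $\mu_S$ on $[K]^m$ by adding the following masses for each $\sigma$. If $\sigma'=\sigma$, put mass $b(\sigma)$ on $(\sigma,\dots,\sigma)$. Otherwise put mass $b(\sigma)$ on each of the $m$ vectors with one entry $\sigma$ and all other entries $\sigma'$. By the definition of $b$, each one-coordinate marginal of $\mu_S$ equals $\nu_S$.

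Each of these masses is $O(\delta^{t_\sigma+y_\sigma(S)})$. It is placed on a vector of $P^{\otimes m}$-probability $\Theta(\delta^{t_\sigma+(m-1)t_{\sigma'}})$, which is of larger order by \eqref{eq:partner}. Hence, for small $\delta$,
\[
\mu_\emptyset\defeq P^{\otimes m}-\sum_{S\ne\emptyset}\mu_S
\]
is nonnegative. Its marginals equal $P-\sum_{S\ne\emptyset}\nu_S=\nu_\emptyset$. So $\Pr(T^m=\cdot\,,X^n=S)=\mu_S(\cdot)$ is the required law.

Under this law, $\Pr(X_i=1)=\Theta(\delta^{R(\{i\})})$ and $\Pr(X_1=\dots=X_n=1)=\Theta(\delta^{R([n])})$. Apply \eqref{eq:KL} with $q$ the point mass at $(1,\dots,1)$, divide by $\log(1/\delta)$, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $a=m-1$ and let $c\in(0,1)$ be transcendental. Take
\[
K=n,\qquad t_\sigma=\sigma-1,\qquad y_{\sigma i}=c\,\sigma^{-1/a}.
\]
Fix $S$ with $|S|=k\ge1$. Then $\ell_\sigma(S)=L(\sigma)-1$, where $L(x)=x+ckx^{-1/a}$ is convex on $(0,\infty)$. The values $L(1),\dots,L(n)$ are distinct because $c$ is transcendental. Given $\sigma$, put $v=ck\sigma^{-1/a}/a$, so that $L(\sigma)=\sigma+av$. To verify \eqref{eq:partner}, it suffices to find $\sigma'\in[n]$ with
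\[
\sigma'<v+1\qquad\text{and}\qquad L(\sigma')\le L(\sigma).
\]
If $v\ge\sigma$, take $\sigma'=\sigma$. Otherwise take $\sigma'=\lceil v\rceil\in[v,\sigma]$. The weighted AM--GM inequality gives
\[
L(v)=v+a\,\sigma^{1/a}v^{1-1/a}\le v+\sigma+(a-1)v=L(\sigma),
\]
and then $L(\sigma')\le L(\sigma)$ by convexity. So Lemma \ref{lem:lift} applies.

We have $R(\{i\})=c$. Put $x=(cn/a)^{a/m}$, which is less than $n$. The choice $\sigma=\lceil x\rceil$ gives $R([n])\le x+cnx^{-1/a}=mx$. Letting $c\to1$ in Lemma \ref{lem:lift}, we obtain
\[
\sum_i\lambda_i\le m\Big(\frac n{m-1}\Big)^{1-1/m}=e^{h(1/m)}\,n^{1-1/m}\le2\,n^{1-1/m},
\]
where $h$ is the binary entropy function.
\end{proof}

\begin{proof}[Proof of (iii)]
The stated region is the convex hull of $(0,0)$, $(1,0)$, $(0,1)$ and $(\beta_2,\beta_2)$. Ribbons are convex and always contain the first three points. By (i), the region is contained in $\fG_{2,m}$.

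Conversely, for $0<\epsilon<1$ take $K=2$ and
\[
t_1=0,\quad(y_{11},y_{12})=(m-\epsilon,\,1),\qquad t_2=1,\quad(y_{21},y_{22})=(m-1,\,\epsilon).
\]
Symbol $1$ is always its own partner. Symbol $2$ has partner $1$ when $|S|=1$, since $m-\epsilon<m$ and $1<1+\epsilon$. It is its own partner when $S=\{1,2\}$, since $m-1<m-1+\epsilon$. Here $R(\{1\})=m-\epsilon$, $R(\{2\})=1$ and $R(\{1,2\})\le m+\epsilon$. Lemma \ref{lem:lift} and $\epsilon\to0$ give $m\lambda_1+\lambda_2\le m$. The other inequality follows by symmetry.
\end{proof}

\end{document}
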